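# FISHER INFORMATION OR VARIANCE? LOCATING A MINIMUM WHEN THE UNKNOWN ERROR DISTRIBUTION VARIES FROM POINT TO POINT

Claude

*Autonomous unpublished manuscript*

## Summary

A strongly convex function of Hölder smoothness β > 2 is observed with error at sequentially chosen points. The errors have mean zero and bounded *p*th moments, and their unknown distribution depends on the point with smoothness α. Let *p* > 2, and let the error density at the minimum have variance σ² and finite Fisher information *I*. We find the exact limit of the minimax one-sided error probability, over all sequential procedures, in estimating a coordinate of the point of minimum. The limit is governed by 1/*I* if α > β, by σ² if α < β, and by an intermediate quantity if α = β. It is attained by a procedure which uses the constants of the model but not the density. For a nonnormal density, no procedure is minimax on both sides of the threshold. For 1 < *p* < 2 the rate of convergence itself depends on α. We find the optimal rate when smoothness is measured through at least α derivatives of test functions.

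## 1. Introduction

The Kiefer-Wolfowitz procedure [17] seeks the point θ at which a regression function $f$ is smallest by stepping against noisy difference quotients. Abdelhamid [1] found that the best transformation of the differences is the score function of their error density. Its effect is to replace the variance by the reciprocal of the Fisher information. Obremski [21], following Fabian [13], obtained the same gain for an unknown symmetric unimodal density. These results compare procedures of one recursive form, and they assume that the error distribution is the same at every point.

The second assumption matters. Let the error at $x\in R$ be $a(x)V$, with $a$ smooth and $\mathrm EV=0$. Let $Y^\pm$ be independent observations at $x\pm c$, and let $h$ be odd with a bounded continuous derivative. If $V'$ is an independent copy of $V$ and $U=a(x)(V-V')$, then

$$\mathrm E\,h(Y^+-Y^-)=2c\,f'(x)\,\mathrm E h'(U)+c\,a'(x)\,\mathrm E[h'(U)(V+V')]+o(c). \tag{1.1}$$

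For skewed $V$ the second term need not vanish, and the transformed procedure then aims at the wrong point. One might conclude that the gain is lost once the distribution may vary. This is what happens in parametric regression, where the Fisher bound for identically distributed errors (Bickel [5]) gives way to the variance bound when only the conditional mean is specified (Chamberlain [6]).

We show that in locating a minimum the answer depends on which is smoother, the function or the error distribution. Let $f$ be strongly convex on $R^d$ with smoothness $\beta>2$. Let the errors have mean zero, bounded $p$th moments, and a distribution of smoothness $\alpha$ in $x$. Suppose their density $g$ at θ has variance $\sigma^2$ and finite Fisher information $I$. No symmetry is assumed. Following Huber [15], we judge an estimate of a coordinate of θ by the larger of the probabilities of overshooting and of undershooting by a given amount, here of order $n^{-(\beta-1)/2\beta}$. For $p>2$, Theorem 5.1 states that the minimax value over all sequential procedures tends to

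$$\Phi(-\zeta/\sqrt v),\qquad v=\begin{cases}1/I&\text{if }\alpha>\beta,\\ \sigma^2&\text{if }\alpha<\beta,\end{cases} \tag{1.2}$$

where Φ is the standard normal distribution function and ζ does not involve the errors. For $\alpha=\beta$ the limit has the same form, with $v$ given by a variational problem. As the Hölder constant of the errors grows from zero, this $v$ rises from $1/I$, and it equals $\sigma^2$ once the constant is large enough. For nonnormal $g$ and $p>2$, the Fisher bound is therefore attainable if and only if $\alpha>\beta$.

The procedure attaining (1.2) does not use $g$, but it does use $n$ and the constants of the model. Some such knowledge is necessary. Theorem 5.3 shows that, on the scale of normal quantiles, any gain over the variance bound at identically distributed errors forces an equal loss when $\alpha<\beta$.

Obremski allows infinite variance, and there the value of α affects the rate. For every $p>1$ we obtain the rate $n^{-\rho}$, where

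$$\rho=\min\Big\{\frac{\beta-1}{2\beta},\ q\Big(1-\frac1{\alpha\vee\beta}\Big)\Big\},\qquad q=\frac12\wedge\Big(1-\frac1p\Big). \tag{1.3}$$

This rate is optimal if $p\ge2$. It is also optimal if $p<2$ and smoothness is measured through at least α derivatives of test functions (Theorems 2.9 and 4.3). When the second entry of the minimum exceeds the first, the exact Fisher bound is attained even with infinite variance. We do not find the exact constant in the remaining cases with $p\le2$, nor for other losses such as squared error.

For finite variance the rate $n^{-(\beta-1)/2\beta}$ is classical; see Fabian [12], Chen [7] and Polyak and Tsybakov [22]. Its dependence on dimension is studied in [2] and [24], and heavy-tailed zeroth-order optimization in [11]. Lam, Li and Zhang [19] show that the central difference is minimax among linear estimates of a derivative, and within a constant factor among all estimates. For passive designs, Linton and Xiao [20] adapt a regression estimate to the error density, and Jin, Su and Xiao [16] allow a varying scale. To our knowledge, the threshold in (1.2) and the dependence on α in (1.3) are new.

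Several devices are borrowed. The duality between linear estimates and hardest pairs is that of Donoho [9]; Armstrong and Kolesár [3] use its exactness for one-sided criteria. Giving components of different smoothness different windows is familiar from Fan and Zhang [14]. The rare large errors in Theorem 4.3 are standard in mean estimation [8], and the clipping in Theorem 5.3 is the limited translation of Efron and Morris [10].

Sections 2 and 3 give the speed of convergence and the asymptotic normality of the estimates. Section 4 contains the lower bounds, and Section 5 the main result.

## 2. Speed of convergence of the proposed procedure

### 2.1. *Basic notation*

For $r>0$ and $j=\lceil r\rceil-1$ put

$$[u]_r=\sup_{x\ne y}\frac{\|D^ju(x)-D^ju(y)\|}{|x-y|^{r-j}},$$

with the operator norm in the numerator. This seminorm vanishes exactly on the polynomials of degree less than $r$. Let $\mathcal D$ be the space of infinitely differentiable functions on $R$ with compact support. We write $G\varphi=\int\varphi\,dG$, and $e$ denotes the identity function on $R$.

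The integers $d\ge1$, $k\ge0$ and the numbers $\beta>2$, $\alpha>0$, $p>1$, $L>0$, $K>0$, $\Lambda>1$ are fixed and known. The numbers $q$ and ρ are as in (1.3), and

$$\gamma=\frac{\beta-1}{2\beta},\qquad N(\varphi)=K\sum_{j=0}^k\sup|\varphi^{(j)}|.$$

### 2.2. *Assumption*

The function $f$ on $R^d$ satisfies $[f]_\beta\le L$, and the eigenvalues of $D^2f$ lie everywhere in $[\Lambda^{-1},\Lambda]$. Its point of minimum θ satisfies $|\theta|\le\Lambda$. We put $H=D^2f(\theta)$.

### 2.3. *Assumption*

Each point $X_i$ is chosen from the past, possibly with randomization. The observation is $Y_i=f(X_i)+V_i$, where $V_i$ has conditional distribution $G_{X_i}$ given the past and $X_i$. The distributions $G_x$ satisfy

$$G_xe=0,\qquad G_x|e|^p\le\Lambda,\qquad [x\mapsto G_x\varphi]_\alpha\le N(\varphi)\quad\text{for all }\varphi\in\mathcal D. \tag{2.3.1}$$

The class of models satisfying 2.2 and 2.3 is denoted by $\mathcal P$. In this section $O_P$ is uniform over $\mathcal P$ and over the points and directions involved.

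### 2.4. *Assumption*

The density $g$ is absolutely continuous, with mean zero and $p$th absolute moment less than Λ. Its score $\ell=-g'/g$ satisfies $I=\int\ell^2g<\infty$.

We write $\mathcal P(g)$ for the set of models in $\mathcal P$ in which $G_\theta$ has density $g$. Assumption 2.4 is not needed in this section.

### 2.5. *Remark*

For $k=0$, (2.3.1) is smoothness in total variation. For larger $k$ it is weaker. If $k\ge\alpha$ and $K$ is large, its last condition holds for errors $a(x)V$ whenever $a$ is bounded with $\lceil\alpha\rceil$ bounded derivatives and $V$ has $\lceil\alpha\rceil$ moments.

A bounded function with bounded $[\cdot]_r$ has bounded derivatives of all orders less than $r$, because its Taylor polynomials are bounded on unit balls. Hence

$$|G_x\varphi-G_y\varphi|\le C_\varphi|x-y|^{\alpha\wedge1},\qquad \|D^2f(x)-D^2f(y)\|\le C|x-y|^{(\beta-2)\wedge1}. \tag{2.5.1}$$

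### 2.6. *Lemma*

*Take $m$ observations at $x$, and let $\hat G$ be the empirical distribution of the residuals $Y_i-\bar Y$. For $\varphi\in\mathcal D$ put $Z(\varphi)=m^{-1}\sum\varphi(V_i)-G_x\varphi$. Then $\mathrm E|\bar V|\le Cm^{-q}$ and*

$$\hat G\varphi=G_x\varphi+Z(\varphi)-\bar V\,G_x\varphi'+O_P(m^{-2q}). \tag{2.6.1}$$

PROOF. Independent centered variables satisfy $\mathrm E|\sum V_i|^r\le2\sum\mathrm E|V_i|^r$ for $1\le r\le2$ (von Bahr and Esseen [4]). Taking $r=p\wedge2$ gives the first claim. By Taylor's formula,

$$\hat G\varphi=G_x\varphi+Z(\varphi)-\bar V\big(G_x\varphi'+Z(\varphi')\big)+O(\bar V^2).$$

Since $Z(\varphi')=O_P(m^{-1/2})$ and $q\le1/2$, (2.6.1) follows. ∎

### 2.7. *Transformed observations*

A *stencil* is a finite family of distinct points $y_j\in R$ and weights $a_j$ such that $\sum a_ju(y_j)=u'(0)$ for all polynomials $u$ of degree less than β. Stencils exist by Lagrange interpolation. For any stencil and any unit vector η, Taylor's formula gives

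$$c^{-1}\sum a_jf(x+cy_j\eta)=\eta\cdot\nabla f(x)+O(c^{\beta-1}). \tag{2.7.1}$$

Suppose $\alpha>\beta$. Fix $\varphi\in\mathcal D$, a point $x$, a unit vector η and an integer $m$, and put $b=m^{-q/\alpha}$. Take $m$ observations at each point $x+jb\eta$, $0\le j<\lceil\alpha\rceil$. Let $Q$ be the polynomial of degree less than $\lceil\alpha\rceil$ whose value at $jb$ is $\hat G\varphi$ for the $j$th sample. Let $\lambda=\hat G\varphi'\vee\frac12$ for the sample at $x$. For a further sample at $x+y\eta$, define

$$\tilde Y(y)=\bar Y+\lambda^{-1}\big(\hat G\varphi-Q(y)\big). \tag{2.7.2}$$

The term $\hat G\varphi$ replaces the noise $V$ by $\varphi(V)/\lambda$. The term $Q$, obtained on a wider span, removes the kind of bias seen in (1.1).

### 2.8. *Lemma*

*Let $\alpha>\beta$, $G_x\varphi'\ge\frac12$ and $c\le b$. For a fixed stencil, take at least $m$ observations at each point $x_j=x+cy_j\eta$, and let $Z_j(\varphi)$ refer to the $j$th sample. Then*

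$$\frac1c\sum a_j\tilde Y(cy_j)=\frac1c\sum a_jf(x_j)+\frac1{c\lambda}\sum a_jZ_j(\varphi)+O_P\big(c^{-1}m^{-2q}+m^{-q(1-1/\alpha)}\big).$$

PROOF. Put $s(y)=G_{x+y\eta}\varphi$. By (2.6.1),

$$\tilde Y(cy_j)=f(x_j)+\lambda^{-1}\big\{Z_j(\varphi)+(s-Q)(cy_j)+\bar V_j(\lambda-G_{x_j}\varphi')\big\}+O_P(m^{-2q}).$$

By (2.5.1) and (2.6.1), $\lambda-G_{x_j}\varphi'=O_P(c+m^{-q})$. After division by $c$, the term containing $\bar V_j$ is therefore $O_P(m^{-q}+c^{-1}m^{-2q})$.

On $|y|\le Cb$, the function $s$ is its Taylor polynomial of degree $\lceil\alpha\rceil-1$ plus a remainder of order $b^\alpha$, whose derivative is of order $b^{\alpha-1}$. The polynomial $Q$ differs from the Taylor polynomial by $O_P(b^\alpha+m^{-q})=O_P(b^\alpha)$ at the nodes $jb$. Hence $(s-Q)'=O_P(b^{\alpha-1})$ uniformly on this interval. Since $\sum a_j=0$,

$$c^{-1}\sum a_j(s-Q)(cy_j)=O_P(b^{\alpha-1})=O_P(m^{-q(1-1/\alpha)}).\qquad∎$$

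### 2.9. *Theorem*

*There are a number $\kappa>0$ and a procedure using at most $n$ observations which gives a point $X$ and a symmetric matrix $\hat H$, with eigenvalues in $[\Lambda^{-1},\Lambda]$, such that uniformly over $\mathcal P$*

$$|X-\theta|=O_P(n^{-\rho}),\qquad\|\hat H-H\|=O_P(n^{-\kappa}),\qquad |X-\theta-\hat H^{-1}\nabla f(X)|=O_P(n^{-\rho-\kappa}).$$

PROOF. The procedure has a bounded number of stages, each using a fixed fraction of the observations.

We first estimate $\eta\cdot\nabla f(x)$ with error $O_P(n^{-\rho})$. If $\alpha\le\beta$, apply a stencil to sample means with $c=n^{-q/\beta}$. By (2.7.1) and Lemma 2.6 the error is $O_P(n^{-q(1-1/\beta)})$. This argument does not use the last condition in (2.3.1).

If $\alpha>\beta$, choose $\varphi\in\mathcal D$ with $|\varphi'|\le1$ and $\varphi'=1$ on $[-M,M]$, where $M^p=4\Lambda$. Then $G_x\varphi'\ge\frac12$ throughout $\mathcal P$. Apply Lemma 2.8 with $m$ proportional to $n$ and $c=n^{-(\frac12\wedge2q)/\beta}$. The error is

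$$O_P\big(n^{-(\frac12\wedge2q)(1-1/\beta)}+n^{-q(1-1/\alpha)}\big),$$

which is $O_P(n^{-\rho})$ because $2q(1-1/\beta)>q$. In either case, the $d$ coordinate directions give an estimate $\hat\nabla(x)$ of $\nabla f(x)$ with error $O_P(n^{-\rho})$.

Next put $\delta=n^{-q/(2d+3)}$. Spread one stage evenly over a grid of mesh δ in $[-\Lambda,\Lambda]^d$. The expected largest error of the sample means is at most $C\delta^{-d}(n\delta^d)^{-q}\le C\delta^2$. By strong convexity, the grid point $X^{(0)}$ with the smallest mean is within $O_P(\delta)$ of θ.

Second differences of sample means with span δ at $X^{(0)}$ estimate $H$ with error $O_P(\delta^{(\beta-2)\wedge1}+n^{-q}\delta^{-2})$. Define κ by $n^{-\kappa}=\delta^{(\beta-2)\wedge1}$. Projecting the estimate onto the symmetric matrices with eigenvalues in $[\Lambda^{-1},\Lambda]$ gives $\hat H$, with error $O_P(n^{-\kappa})$.

Finally, with fresh observations at each step, let

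$$X^{(i+1)}=X^{(i)}-\hat H^{-1}\hat\nabla(X^{(i)}).$$

If $|X^{(i)}-\theta|=O_P(\delta)$, then (2.5.1) gives

$$|X^{(i)}-\theta-\hat H^{-1}\nabla f(X^{(i)})|=O_P(n^{-\kappa})\,|X^{(i)}-\theta|. \tag{2.9.1}$$

Thus $|X^{(i+1)}-\theta|\le O_P(n^{-\kappa})|X^{(i)}-\theta|+O_P(n^{-\rho})$. Since $n^{-\rho}\le\delta$, the induction continues. After $\lceil1/\kappa\rceil$ steps the error is $O_P(n^{-\rho})$, and (2.9.1) gives the last assertion. ∎

## 3. Asymptotic normality of the proposed estimates

### 3.1. *Assumption*

Either (a) $q(1-1/\alpha)>\gamma$, or (b) $\alpha\le\beta$ and $p>2$.

Condition (a) implies $\alpha>\beta$, and is equivalent to it when $p\ge2$. Thus every α is covered when $p>2$. In both cases $\rho=\gamma$. Assumption 3.1 holds throughout this section.

### 3.2. *Rules*

Let $\mathcal U$ be the set of pairs $(u,s)$ in which $u$ is a function on $R$ with $[u]_\beta\le L$, and $s$ is a linear map $\varphi\mapsto s_\varphi$ from $\mathcal D$ to functions on $R$ with $[s_\varphi]_\beta\le N(\varphi)$.

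A *rule* consists of a stencil and proportions $\pi_j>0$ with sum one. If $\alpha=\beta$ it also includes functions $\varphi_j\in\mathcal D$; otherwise we set $\varphi_j=0$. If $\alpha>\beta$ it includes one function $\varphi\in\mathcal D$. We require that

$$B=\sup_{(u,s)\in\mathcal U}\Big|\sum\big(a_ju(y_j)+s_{\varphi_j}(y_j)\big)-u'(0)\Big|$$

be finite, as it always is when the $\varphi_j$ vanish.

For a centered distribution $G$ put $\varphi^\circ=\varphi-G\varphi-(G\varphi')e$. Define

$$h_j=\begin{cases}a_je+\varphi_j^\circ&\text{if }\alpha\le\beta,\\ a_j(\varphi-G\varphi)/(G\varphi'\vee\frac12)&\text{if }\alpha>\beta,\end{cases}\qquad S(G)^2=\sum\pi_j^{-1}Gh_j^2.$$

To apply a rule at $x$ in the direction η, put $c=n^{-1/(2\beta)}$ and $m=\lfloor n/\log n\rfloor$. Take $\lfloor\pi_j(n-(\lceil\alpha\rceil+2)m)\rfloor$ observations at $x_j=x+cy_j\eta$, and compute

$$D_n=\begin{cases}c^{-1}\sum(a_j\bar Y_j+\hat G_j\varphi_j)&\text{if }\alpha\le\beta,\\ c^{-1}\sum a_j\tilde Y(cy_j)&\text{if }\alpha>\beta.\end{cases}$$

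This uses at most $n-2m$ observations, including those of 2.7.

### 3.3. *Asymptotic normality theorem*

*For a fixed rule,*

$$n^\gamma\big(D_n-\eta\cdot\nabla f(x)\big)=b_n+W_n,$$

*where $b_n$ is nonrandom, $|b_n|\le B$, and the Lévy distance from the law of $W_n$ to the centered normal law with variance $S(G_\theta)^2$ tends to zero. The convergence is uniform over η, over $|x-\theta|\le1/\log n$, and over $\mathcal P$. If $\alpha>\beta$, we restrict $\mathcal P$ to the models with $G_\theta\varphi'\ge\frac23$.*

PROOF. Note that $n^\gamma/c=\sqrt n=c^{-\beta}$. Put

$$u(y)=\sqrt n\,f(x+cy\eta),\qquad s_\varphi(y)=\sqrt n\,G_{x+cy\eta}\varphi,$$

and let $b_n=\sum(a_ju(y_j)+s_{\varphi_j}(y_j))-u'(0)$. Then $[u]_\beta\le L$, and $(u,s)\in\mathcal U$ if $\alpha=\beta$. Hence $|b_n|\le B$ in all cases.

Let $\alpha\le\beta$, so that $q=\frac12$. By (2.6.1), $W_n$ is, up to $O_P(n^{-1/2})$, the sum over $j$ of $\sqrt n$ times the average of $h_j(V)$ in the $j$th sample, with $h_j$ formed under $G_{x_j}$. By (2.5.1), a smooth truncation, and the bound on moments of order $p>2$, the variances $G_{x_j}h_j^2$ approach their values at θ uniformly. Lyapunov's theorem completes this case.

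Let $\alpha>\beta$. Then $q>\gamma>\frac14$, and $G_x\varphi'\ge\frac12$ for large $n$. The remainder in Lemma 2.8, multiplied by $n^\gamma$, is

$$O_P\big(\sqrt n\,m^{-2q}+n^\gamma m^{-q(1-1/\alpha)}\big)=o_P(1).$$

Also $\lambda-G_\theta\varphi'=o_P(1)$. The central limit theorem for the bounded variables $\varphi(V)$ now gives the assertion. ∎

### 3.4. *The effective variance*

Let $g$ satisfy Assumption 2.4, and let $\sigma^2$ be its variance. Norms and inner products are those of $L^2(g)$, and $\varphi^\circ$ is now formed under $g$. Integration by parts gives $\langle\varphi,\ell\rangle=g\varphi'$. By truncation, $\langle1,\ell\rangle=0$, and $\langle e,\ell\rangle=1$ if $\sigma^2<\infty$.

Let

$$A_\beta=\sup\{u'(0):\ \sup|u|\le1,\ [u]_\beta\le1\}.$$

This is the Landau-Kolmogorov constant, known explicitly for integer β [18]. For example, $A_3=(9/8)^{1/3}$.

Put $v=1/I$ if $\alpha>\beta$, and $v=\sigma^2$ if $\alpha<\beta$. If $\alpha=\beta$, define $v$ by requiring $A_\beta L^{1/\beta}v^\gamma$ to be the supremum of $u'(0)$ over the pairs $(u,s)\in\mathcal U$ which satisfy, with $z=1$,

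$$|au(y)+s_\varphi(y)|\le z\|ae+\varphi^\circ\|\qquad\text{for all }a,y\in R,\ \varphi\in\mathcal D. \tag{3.4.1}$$

By the Riesz representation theorem, (3.4.1) holds exactly when there is a curve $w(y)$ in $L^2(g)$ such that

$$\|w\|\le z,\qquad\langle w,1\rangle=0,\qquad u=\langle w,e\rangle,\qquad s_\varphi=\langle w,\varphi^\circ\rangle=\langle w-u\ell,\varphi\rangle. \tag{3.4.2}$$

For $\alpha\ne\beta$, the part of (3.4.1) is played by

$$\sup|u|\le z\sqrt v. \tag{3.4.3}$$

The substitution $(u,s)(y)\mapsto z\,(u,s)(z^{-1/\beta}y)$ preserves $\mathcal U$. So in every case the supremum of $u'(0)$ under the relevant constraint is

$$\Omega(z)=A_\beta L^{1/\beta}(z^2v)^\gamma.$$

We fix $t>0$ from now on, and put

$$\zeta=\Big(\frac{t}{A_\beta L^{1/\beta}}\Big)^{\beta/(\beta-1)}. \tag{3.4.4}$$

Then Ω is increasing and $\Omega(\zeta/\sqrt v)=t$.

### 3.5. *Lemma*

*If $0<z<\zeta/\sqrt v$, there is a rule with $B+zS(g)<t$. If $\alpha>\beta$, it can be chosen with $g\varphi'=1$.*

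PROOF. Suppose first that $\alpha=\beta$. Let $E$ be the vector space of families Γ consisting of a number $a_*$ and pairs $(a_y,\varphi_y)\in R\times\mathcal D$, $y\in R$, only finitely many of them nonzero. Put

$$\Gamma(u,s)=a_*u'(0)+\sum_y\big(a_yu(y)+s_{\varphi_y}(y)\big),\qquad \nu_1(\Gamma)=\sup_{\mathcal U}|\Gamma(u,s)|.$$

Let $\nu_2(\Gamma)=z\sum_y\|a_ye+\varphi_y^\circ\|$ if $a_*=0$, and $\nu_2(\Gamma)=\infty$ otherwise. Then

$$\nu(\Gamma)=\inf_{\Gamma'}\{\nu_1(\Gamma-\Gamma')+\nu_2(\Gamma')\}$$

is a seminorm, and it is finite because stencils exist. Let $\Gamma_0$ have $a_*=1$ and all other entries zero. By the Hahn-Banach theorem there is a linear functional $F$ on $E$ with $|F|\le\nu$ and $F(\Gamma_0)=\nu(\Gamma_0)$.

Since $|F|\le\nu_1$, the bipolar theorem places $F$ in the closure of the convex symmetric set $\mathcal U$ under pointwise convergence on $E$. But $\mathcal U$ is closed. Indeed, a pointwise convergent net of functions with bounded $[\cdot]_\beta$ is eventually bounded at $\lceil\beta\rceil$ given points. By the Arzelà-Ascoli theorem it converges locally uniformly, together with its derivatives of order less than β, and the limit obeys the same seminorm bound.

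Thus $F$ is given by a pair $(u,s)\in\mathcal U$. Since $|F|\le\nu_2$, this pair satisfies (3.4.1). Therefore

$$\nu(\Gamma_0)=u'(0)\le\Omega(z)<t.$$

By the definition of ν, there are $y_j,a_j,\varphi_j$ with $B+z\sum\|h_j\|<t$. Finiteness of $B$ forces $(y_j,a_j)$ to be a stencil. Take $\pi_j$ proportional to $\|h_j\|+\varepsilon$. As $\varepsilon\to0$, $S(g)\to\sum\|h_j\|$.

For $\alpha\ne\beta$, omit $s$ and the $\varphi_y$, and replace $\|a_ye+\varphi_y^\circ\|$ by $\sqrt v\,|a_y|$. The same argument gives a stencil and proportions with

$$B+z\sqrt v\,\Big(\sum a_j^2/\pi_j\Big)^{1/2}<t. \tag{3.5.1}$$

This settles $\alpha<\beta$. For $\alpha>\beta$, use the density of $\mathcal D$ in $L^2(g)$ to choose φ close to $\ell/I$ with $\langle\varphi,\ell\rangle=1$. Its variance is then close to $1/I$. ∎

### 3.6. *Proposition*

*Let $\alpha=\beta$, $p>2$, and let $g$ satisfy Assumption 2.4. Then $v$ is nondecreasing in $K$ and lies in $[1/I,\sigma^2]$. Moreover:*

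(i) *$v=\sigma^2$ if $K\ge L\int|g'(y)+yg(y)/\sigma^2|\,dy$;*

(ii) *$v\to1/I$ as $K\to0$;*

(iii) *if $g$ is not normal, there is an $a>0$ such that $v\ge1/I+aK^{2/(\beta+1)}$ for small $K$. Hence $v>1/I$ for every $K>0$.*

PROOF. Monotonicity is clear. Taking $\varphi=0$ in (3.4.1) gives $v\le\sigma^2$. The curves $w=u\ell$ in (3.4.2) have $s=0$ and give $v\ge1/I$.

For (i), use $w=ue/\sigma^2$ with $\sup|u|\le\sigma$ and $[u]_\beta\le L$. Then

$$[s_\varphi]_\beta\le L\sup|\varphi|\int|e/\sigma^2-\ell|\,g\le N(\varphi).$$

For (ii), take nearly extremal pairs along a sequence $K\to0$. We may replace them by their odd parts. Then $s_\varphi(0)=0$ and

$$\sup|s_\varphi'|\le A_\beta N(\varphi)^{1/\beta}\|\varphi^\circ\|^{1-1/\beta}\to0.$$

A subsequence of the functions $u$ converges locally in $C^1$. Taking $a=g\varphi'$ in (3.4.1), we see that the limit satisfies $|u(y)\langle\varphi,\ell\rangle|\le\|\varphi-g\varphi\|$. Letting $\varphi\to\ell$ gives $\sup|u|\le I^{-1/2}$, which proves (ii).

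For (iii), let $U$ maximize $U'(0)$ subject to $[U]_\beta\le L$ and $\sup|U|\le I^{-1/2}$. A maximizer exists by the Arzelà-Ascoli theorem. The function $\omega=e-\ell/I$ is orthogonal to $\ell$, and $\langle\omega,e\rangle=\|\omega\|^2$ is positive unless $g$ is normal. Put

$$w(y)=U(y)\ell+\delta\sin(y/M)\,\omega.$$

Then $\|w\|^2\le1+C\delta^2$, $[u]_\beta\le L+C\delta M^{-\beta}$ and $[s_\varphi]_\beta\le C\delta M^{-\beta}\sup|\varphi|$. Choose $M$ so that $C\delta M^{-\beta}=K$, and divide $w$ by $1+C'(\delta^2+K)$ to meet all the constraints. For small δ and $K$, the resulting pair has

$$u'(0)\ge U'(0)+C_1\delta^{1-1/\beta}K^{1/\beta}-C_2(\delta^2+K),\qquad C_1>0.$$

Take δ to be a small multiple of $K^{1/(\beta+1)}$. ∎

## 4. Lower bounds for all sequential procedures

Fix a unit vector $\xi\in R^d$. The risk of an estimate $T_n$ of $\xi\cdot\theta$, based on at most $n$ observations, is

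$$r(T_n)=\max_{\pm}P\big\{\pm(T_n-\xi\cdot\theta)>t\,|H^{-1}\xi|\,n^{-\gamma}\big\}.$$

For $d=1$ the factor $|H^{-1}\xi|$ is $1/f''(\theta)$.

### 4.1. *Lemma*

*Suppose Assumptions 2.4 and 3.1 hold and $z>\zeta/\sqrt v$. Then there are odd, smooth, compactly supported functions $u,s_1,\dots,s_J$ on $R^d$, and bounded functions $\psi_1,\dots,\psi_J$ on $R$ with $g\psi_i=g(e\psi_i)=0$, such that $s(x)=\sum s_i(x)\psi_i$ satisfies*

$$[u]_\beta\le L,\qquad\xi\cdot\nabla u(0)>t,\qquad\sup_x\|u(x)\ell+s(x)\|\le z.$$

*If $\alpha>\beta$, then $s=0$. If $\alpha=\beta$, then $[\langle s,\varphi\rangle]_\beta\le N(\varphi)$ for all $\varphi\in\mathcal D$.*

PROOF. Since $\Omega(z)>t$, 3.4 provides a function $u$ on the line with $u'(0)>t$ which satisfies (3.4.3), or (3.4.2) if $\alpha=\beta$. Put

$$s=0\ \ (\alpha>\beta),\qquad s=u\,(e/\sigma^2-\ell)\ \ (\alpha<\beta),\qquad s=w-u\ell\ \ (\alpha=\beta).$$

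The curve $s$ is bounded and weakly continuous in $L^2(g)$, and $gs=g(es)=0$. All the stated inequalities hold on the line.

Take odd parts, convolve with a narrow smooth even probability density, and multiply by a constant slightly below one. We still have $u'(0)>t$, and the other bounds now hold with a factor less than one. All derivatives of $u$, and of $s$ in $L^2(g)$, are bounded.

Next replace $(u,s)$ by $\chi(x/M)\,(u,s)(\xi\cdot x)$. Here χ is smooth, even and compactly supported, with $0\le\chi\le1$ and $\chi=1$ near zero. By Leibniz's formula, as $M\to\infty$ this increases $[u]_\beta$ by at most $o(1)$, and $[\langle s,\varphi\rangle]_\beta$ by at most $o(1)\|\varphi\|$. Since $\|\varphi\|\le N(\varphi)/K$, the bounds still hold with a factor less than one for large $M$.

Finally let $\alpha\le\beta$. Bounded functions are dense in the orthogonal complement of $\{1,e\}$, so this space has an orthonormal basis $\psi_1,\psi_2,\dots$ of bounded functions. Each derivative of $s$ has compact range. The projections of $s$ on $\psi_1,\dots,\psi_J$ therefore converge to $s$ uniformly, together with their derivatives of order at most $\lceil\beta\rceil$. A large $J$ preserves the bounds. ∎

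### 4.2. *Theorem*

*Under Assumptions 2.4 and 3.1, every sequence of procedures satisfies*

$$\liminf_n\ \sup_{\mathcal P(g)}r(T_n)\ge\Phi(-\zeta/\sqrt v).$$

PROOF. Fix $z>\zeta/\sqrt v$ and take $u,s$ from Lemma 4.1. Put $w=u\ell+s$, $c=n^{-1/(2\beta)}$ and $\delta=c^\beta=n^{-1/2}$. Define

$$f_\pm(x)=\tfrac12|x|^2\mp\delta u(x/c).$$

The Hessians tend uniformly to the identity, and 2.2 holds for large $n$. The points of minimum are $\theta_\pm=\pm n^{-\gamma}(\nabla u(0)+o(1))$, so $\theta_\pm/c\to0$.

Let $\mu_\pm\ge0$ have sum 2. Here one may take $\mu_\pm=1$; another choice will be used in Theorem 5.3. Let the errors at $x$ have density

$$g_x^\pm=g\,\big\{1\mp\mu_\pm\delta\,[s(x/c)-s(\theta_\pm/c)]\big\}. \tag{4.2.1}$$

For large $n$ these are centered densities with $p$th absolute moment at most Λ, and they equal $g$ at $\theta_\pm$. Also

$$[x\mapsto g_x^\pm\varphi]_\alpha=\mu_\pm c^{\beta-\alpha}[\langle s,\varphi\rangle]_\alpha.$$

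This is zero if $\alpha>\beta$, is $o(1)N(\varphi)$ if $\alpha<\beta$, and is at most $N(\varphi)$ if $\alpha=\beta$ and $\mu_\pm=1$. So both models lie in $\mathcal P(g)$.

Let $p_x^\pm$ be the density of $Y-\frac12|x|^2$ at $x$. Since $I<\infty$, translation of $\sqrt g$ is differentiable in $L^2(R)$ ([23], Lemma 7.6). Using also the continuity of translation in $L^2(R)$ and $s(0)=0$, we obtain

$$\sqrt{p_x^\pm}=\sqrt g\mp\tfrac12\delta\,(u\ell+\mu_\pm s)(x/c)\sqrt g+o(\delta)$$

in $L^2(R)$, uniformly in $x$. In particular $\sqrt{p_x^-}-\sqrt{p_x^+}=\delta\,w(x/c)\sqrt g+o(\delta)$.

For $0<\tau<1$ and $a,b\ge0$, the quotient

$$\frac{\tau a^2+(1-\tau)b^2-a^{2\tau}b^{2-2\tau}}{(a-b)^2}$$

is bounded, and it tends to $2\tau(1-\tau)$ as $a/b\to1$. Since $w$ has compact range, it follows that, uniformly in $x$,

$$\int(p_x^+)^\tau(p_x^-)^{1-\tau}=1-2\tau(1-\tau)\|w(x/c)\|^2/n+o(1/n).$$

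We may assume that exactly $n$ observations are taken. Attach to an observation at $x$ a conditionally independent normal variable with variance one and mean $\pm\{(z^2-\|w(x/c)\|^2)/n\}^{1/2}$. The procedure ignores these variables. For the enlarged observation, the last integral becomes $1-2\tau(1-\tau)z^2/n+o(1/n)$, whatever $x$ is.

Let $P_n^\pm$ be the laws of the enlarged history. Integrating out the observations from last to first gives

$$\int(dP_n^+)^\tau(dP_n^-)^{1-\tau}\to\exp\{-2\tau(1-\tau)z^2\},\qquad0<\tau<1.$$

Apply the continuity theorem for Laplace transforms to the law of $\log(dP_n^+/dP_n^-)$ under $(dP_n^+dP_n^-)^{1/2}$, and undo the exponential tilt on compact sets. This shows that under $P_n^\pm$ the log likelihood ratio is asymptotically normal with mean $\pm2z^2$ and variance $4z^2$. By the Neyman-Pearson lemma, any events $E_n$ satisfy

$$\liminf\{P_n^+(E_n)+P_n^-(E_n^c)\}\ge2\Phi(-z), \tag{4.2.2}$$

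and, for every real $z'$,

$$\limsup P_n^+(E_n)\le\Phi(-z')\quad\text{implies}\quad\liminf P_n^-(E_n^c)\ge\Phi(z'-2z). \tag{4.2.3}$$

Take $E_n=\{T_n\le0\}$. Since $\xi\cdot\nabla u(0)>t$, for large $n$ the risks in the two models are at least $P_n^+(E_n)$ and $P_n^-(E_n^c)$. Apply (4.2.2) and let $z\downarrow\zeta/\sqrt v$. ∎

### 4.3. *Theorem*

*Suppose $p\ge2$ or $k\ge\alpha$. There is an $a_0>0$ such that, for every sequence of procedures with estimates $\hat\theta_n$,*

$$\liminf_n\ \sup_{\mathcal P}P\{|\hat\theta_n-\theta|>a_0n^{-\rho}\}\ge\tfrac14.$$

PROOF. Let $g$ be a centered normal density of small variance. The construction in 4.1 and 4.2 with $s=0$ and $v=1/I$ has error density $g$ at every point, so it is valid for all α and $p$. With small $t$ it proves the assertion when $\rho=\gamma$. This includes the case $p\ge2$.

It remains to treat $p<2$, $k\ge\alpha$ and $\rho=q(1-1/r)$, where $r=\alpha\vee\beta$. For a small $a>0$ put

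$$c=n^{-q/r},\qquad \delta=a/n,\qquad M=n^{1/p},\qquad\varepsilon=\delta M=ac^r.$$

Choose a smooth compactly supported $u$ with $|u|\le1$ and $\xi\cdot\nabla u(0)=1$. In the two models let $y=\pm u(x/c)$ and $f(x)=\frac12|x|^2-\varepsilon y$. Let the error at $x$ be $V+\varepsilon y+MJ$, where $V$ has density $g$ and $J$ is independent of $V$ with

$$P(J=0)=1-\delta,\qquad P(J=1)=\delta(1-y)/2,\qquad P(J=-1)=\delta(1+y)/2.$$

The error has mean zero. Since $\mathrm E|MJ|^p=a$, its $p$th absolute moment is at most Λ for small $a$.

As a function of $y\in[-1,1]$, the expectation of φ of the error has derivatives of orders $1,\dots,\lceil\alpha\rceil$ bounded by $C\varepsilon N(\varphi)$. Here we use $k\ge\lceil\alpha\rceil$ and $\delta\le\varepsilon\le1$. Hence

$$[x\mapsto G_x\varphi]_\alpha\le C\varepsilon c^{-\alpha}N(\varphi)\le CaN(\varphi).$$

Likewise $[f]_\beta\le Ca$. So both models belong to $\mathcal P$ for small $a$ and large $n$, and $\xi\cdot\theta=\pm an^{-\rho}(1+o(1))$.

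In both models the observation is $\frac12|x|^2+V+MJ$. The two histories can be coupled to agree until the first nonzero $J$, which occurs within $n$ steps with probability at most $a$. Taking $a\le\frac12$ and $a_0=a/2$ completes the proof. ∎

## 5. The main result

### 5.1. *Theorem*

*Suppose either $q(1-1/\alpha)>\gamma$, or $\alpha\le\beta$ and $p>2$. Then for every density $g$ satisfying Assumption 2.4,*

$$\lim_{n\to\infty}\ \inf\ \sup_{\mathcal P(g)}r(T_n)=\Phi\Big(-\frac1{\sqrt v}\Big(\frac t{A_\beta L^{1/\beta}}\Big)^{\beta/(\beta-1)}\Big),$$

*where the infimum is over all sequential procedures with at most $n$ observations. Here $v=1/I$ if $\alpha>\beta$, $v=\sigma^2$ if $\alpha<\beta$, and $v$ is given by 3.4 if $\alpha=\beta$. The limit is attained by the procedure in 5.2, which depends on $n$, $t$, ξ and the constants in 2.1, but not on $g$.*

### 5.2. *The procedure*

(i) *A list of rules.* Describe a rule by its numbers $y_j,a_j,\pi_j$, by its functions with the norm $\sup|\varphi|+\sup|\varphi'|$, and by its value of $B$. These descriptions form a subset of a separable metric space. Fix a dense sequence of rules, and write $B_i$ and $S_i$ for the quantities of 3.2 belonging to the $i$th rule.

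(ii) *Preliminary estimates.* Use $m=\lfloor n/\log n\rfloor$ observations to obtain $X$ and $\hat H$ as in Theorem 2.9.

(iii) *Estimation of the error distribution.* Take $m$ observations at $X$, and let $\hat G$ be the empirical distribution of their residuals. For each $i$, $S_i(\hat G)-S_i(G_\theta)\to0$ in probability, uniformly over $\mathcal P$. If $\alpha>\beta$, the same holds for $\hat G\varphi'-G_\theta\varphi'$, where φ is the function of the $i$th rule. These facts follow from (2.5.1), Lemma 2.6 and the law of large numbers. Second moments of the errors enter only when $\alpha\le\beta$, and then $p>2$.

(iv) *Choice of the rule.* The convergences in (iii) and in Theorem 3.3 are uniform. A diagonal argument therefore gives sequences $J_n\to\infty$ and $\varepsilon_n\to0$, with $\varepsilon_n\ge1/\log n$, which do not depend on $g$ and have the following two properties.

- For every $i\le J_n$, the Lévy distance in Theorem 3.3 is less than $\varepsilon_n$.
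- With probability at least $1-\varepsilon_n$, all the differences in (iii) for $i\le J_n$ are at most $\varepsilon_n$ in absolute value.

Choose the first index $i\le J_n$ which maximizes

$$\frac{t-B_i-2\varepsilon_n}{S_i(\hat G)+\varepsilon_n}. \tag{5.2.1}$$

If $\alpha>\beta$, admit only rules with $\hat G\varphi'\ge\frac34$, and take $i=1$ if there are none.

(v) *The final step.* Apply the chosen rule at $X$ in the direction $\eta=\hat H^{-1}\xi/|\hat H^{-1}\xi|$, and set

$$T_n=\xi\cdot X-|\hat H^{-1}\xi|\,D_n.$$

PROOF OF THEOREM 5.1. The lower bound is Theorem 4.2. For the upper bound fix $0<z<\zeta/\sqrt v$. All statements below are uniform over $\mathcal P(g)$.

By Lemma 3.5 and the density of the list, some listed rule has $B_i+zS_i(g)<t$, and also $g\varphi'>\frac34$ if $\alpha>\beta$. With probability tending to one this rule is admitted and its value of (5.2.1) exceeds $z$. By (iv), with probability tending to one the chosen rule therefore satisfies

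$$t-B-2\varepsilon_n\ge zS(g), \tag{5.2.2}$$

and also $g\varphi'\ge\frac23$ if $\alpha>\beta$.

Now

$$T_n-\xi\cdot\theta=\xi\cdot\big(X-\theta-\hat H^{-1}\nabla f(X)\big)-|\hat H^{-1}\xi|\big(D_n-\eta\cdot\nabla f(X)\big).$$

By Theorem 2.9, the first term is $O_P(m^{-\gamma-\kappa})$, and $|H^{-1}\xi|/|\hat H^{-1}\xi|=1+O_P(m^{-\kappa})$. Also $|X-\theta|\le1/\log n$ with probability tending to one. Thus, outside a set of vanishing probability, the event

$$\pm(T_n-\xi\cdot\theta)>t\,|H^{-1}\xi|\,n^{-\gamma}$$

implies $\mp(b_n+W_n)>t-\varepsilon_n$. By (5.2.2) it then implies $\mp W_n>zS(g)+\varepsilon_n$.

Conditionally on the observations in (ii) and (iii), Theorem 3.3 bounds the probability of the last event by $\Phi(-z)+\varepsilon_n$. Hence $\limsup_n\sup_{\mathcal P(g)}r(T_n)\le\Phi(-z)$. Let $z\uparrow\zeta/\sqrt v$. ∎

The last theorem gives the price of not knowing on which side of the threshold the errors lie.

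### 5.3. *Theorem*

*Let $p>2$ and $\alpha<\beta<\alpha'$, and let $g$ satisfy Assumption 2.4. Write $\mathcal P_\alpha(g)$ and $\mathcal P_{\alpha'}(g)$ for the two classes. Put $z_0=\zeta/\sigma$ and $z_1=\zeta\sqrt I$, and let $\Delta>0$.*

(i) *Suppose the largest risk of $T_n$, over the models in $\mathcal P$ with error density $g$ at every point, has upper limit at most $\Phi(-z_0-\Delta)$. Then*

$$\liminf_n\sup_{\mathcal P_\alpha(g)}r(T_n)\ge\Phi(-z_0+\Delta).$$

*In particular, if $g$ is not normal, no procedure is asymptotically minimax on both classes.*

(ii) *For each $\varepsilon\in(0,1)$ there is a procedure, not depending on $g$, such that*

$$\limsup_n\sup_{\mathcal P_\alpha(g)}r(T_n)\le\Phi\big(-(1-\varepsilon)z_0+\Delta\big),$$

$$\limsup_n\sup_{\mathcal P_{\alpha'}(g)}r(T_n)\le\Phi\big(-(1-\varepsilon)z_0-\Delta\big)+\Phi\big(-(1-\varepsilon)z_1\big).$$

PROOF. For (i), take $\mu_+=0$ and $\mu_-=2$ in (4.2.1). The first model has error density $g$ everywhere, and the second lies in $\mathcal P_\alpha(g)$. Apply (4.2.3) with $z'=z_0+\Delta$, and let $z\downarrow z_0$. If $g$ is not normal, then $z_1>z_0$. A procedure asymptotically minimax on $\mathcal P_{\alpha'}(g)$ then meets the hypothesis with $\Delta=z_1-z_0$, so it cannot be asymptotically minimax on $\mathcal P_\alpha(g)$.

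For (ii), use (3.5.1) to fix a stencil and proportions with

$$B+(1-\varepsilon)\zeta S_0<t,\qquad S_0^2=\sum a_j^2/\pi_j.$$

This choice does not involve $g$. Run 5.2 for the smoothness $\alpha'$, listing only the rules with this stencil and these proportions. In step (ii), use the version of Theorem 2.9 based on sample means, which has exponent γ on both classes.

Let $D_n^0=c^{-1}\sum a_j\bar Y_j$, computed from the same final samples as $D_n$, and let $\hat\sigma^2=\hat Ge^2$. In step (v), replace $D_n$ by the nearest point of the interval

$$\big[D_n^0-\Delta\hat\sigma S_0n^{-\gamma},\ D_n^0+\Delta\hat\sigma S_0n^{-\gamma}\big].$$

On both classes $\hat\sigma\to\sigma$ in probability, uniformly. The proof of Theorem 3.3 also applies to $D_n^0$ on both classes. Its normalized error has bias at most $B$ and limiting standard deviation $\sigma S_0$.

The clipped estimate differs from $D_n^0$ by at most the half-width of the interval, which gives the first bound. If the clipped estimate exceeds a given level, then either the lower endpoint or $D_n$ exceeds it. At the level corresponding to the normalized error $t-\varepsilon_n$, the first event has limiting probability at most $\Phi(-(1-\varepsilon)z_0-\Delta)$. On $\mathcal P_{\alpha'}(g)$, the second has limiting probability at most $\Phi(-(1-\varepsilon)z_1)$, by the proof of Theorem 5.1 with a listed φ close to $\ell/I$. Errors of the opposite sign are treated in the same way. ∎
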